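\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{Mild Solutions of a Generalized Convective Allen-Cahn Equation via a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the existence and uniqueness theorem of Solano, Darbon and Younes for the Allen-Cahn equation on $\mathbb R^d$ controlled by a normal velocity and a convecting vector field. The hypotheses are theirs: the reaction term is truncated so as to be Lipschitz, the normal velocity is in $L^p([0,1],L^r)$ with $2/p+d/r<1$, the vector field is $p$-integrable in time with values in a space of bounded $C^1$ fields, and the initial state is in $L^{r^*}$, where $r^*$ is conjugate to $r$. One inequality shows that the Duhamel map preserves the path space and that it is a contraction on the whole time interval, for an explicit weight built from the controls. No short-time theorem, gluing or singular Gronwall lemma is needed. The same inequality shows that the solution is a locally Lipschitz function of the initial state and the controls.
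\end{abstract}

\section{Introduction}

Allen and Cahn \cite{AC} described a moving interface as the transition layer of a function obeying a reaction-diffusion equation. Like the level-set method \cite{OS}, this description lets the interface split and merge, which the flows used in diffeomorphic registration \cite{BMTY} cannot do. Solano, Darbon and Younes \cite{SDY} brought the three approaches together to compare shapes of different topology. They steer an Allen-Cahn equation with a smooth vector field and a merely integrable normal velocity, and their main theorem says that every admissible choice of these controls determines exactly one mild solution.

Their proof, the only one that we know, estimates three lower-order terms separately, each in two norms, and obtains a contraction for short times. A second smallness argument addresses the behavior of arbitrary solutions near $t=0$. The time interval is then partitioned, the problem is solved on each piece, and the concatenation is checked to solve the original equation.

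Equations of this kind are weakly singular Volterra equations, for which there are general tools. Henry \cite{Henry} proved Gronwall inequalities by iterating the singular kernel, and Lin and Yong \cite{LY} did so with $L^p$ coefficients for finite-dimensional control systems. Medve\v{d} \cite{Medved} removed the singularity with H\"older's inequality. Zhu \cite{Zhu} combined this with a modulus of continuity and a compactness argument to solve scalar fractional equations, and Kalinin \cite{Kalinin} derived a general fixed point theorem from resolvent series. A more elementary device is Bielecki's change of norm \cite{Bielecki}, which Kwapisz \cite{Kwapisz} applied to Volterra equations in $L^p$.

In this paper, we reduce the theorem of \cite{SDY} to a single inequality, \eqref{eq:key} below. We measure the state in one time-dependent norm and the whole nonlinearity in one space, so that there is only one term to estimate. We state the estimate on arbitrary sets of times, so that it also yields continuity in time. Finally, we use the ideas of Medve\v{d} and Bielecki with a weight adapted to the controls, so that the contraction constant comes from an exact integration. The ingredients are classical, and our contribution is this arrangement of them. No result of the works just cited is used.

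Section~\ref{sec:main} fixes the notation and states the theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:controls} deduces continuity with respect to the controls, a question left open in \cite{SDY}.

\section{Main theorem}
\label{sec:main}

\subsection{Notation}

For $m\in[1,\infty]$, $m^*$ is the conjugate exponent. We fix $d\geq1$, $\sigma>0$ and exponents $p,r\in[1,\infty]$ with
\begin{equation}
\label{eq:exponents}
\frac2p+\frac dr<1 .
\end{equation}
This is the range $p\in(2,\infty]$, $r\in(dp/(p-2),\infty]$ of \cite{SDY}. We write $q=r^*$, so that $1\leq q<\infty$.

Function spaces are over $\mathbb R^d$ unless another domain is shown, and measurability of Banach-valued functions means strong measurability. Among the equivalent norms on $W^{1,q}$ we choose $\|h\|_{W^{1,q}}=\|h\|_{L^q}+\|\nabla h\|_{L^q}$. We let $Y=L^1+L^q$, with norm
\[
\|h\|_Y=\inf\left\{\|h_1\|_{L^1}+\|h_2\|_{L^q}: h=h_1+h_2\right\}.
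\]
For $t\in(0,1]$, define a norm on $W^{1,q}$ by $[h]_t=\max\big(\|h\|_{L^q},\sqrt t\,\|h\|_{W^{1,q}}\big)$. Then $[h]_1=\|h\|_{W^{1,q}}$ and
\begin{equation}
\label{eq:compare}
[h]_t\leq\sqrt{t/s}\;[h]_s,\qquad 0<s\leq t\leq1 .
\end{equation}
For $T\in(0,1]$, the path space $P_T$ consists of the $f\in C^0([0,T],L^q)\cap C^0((0,T],W^{1,q})$ with
\[
\|f\|_{P_T}:=\sup_{0<t\leq T}[f(t)]_t<\infty .
\]
It is complete, because a Cauchy sequence converges uniformly in $L^q$ on $[0,T]$ and uniformly in $W^{1,q}$ on each $[\varepsilon,T]$.

\subsection{Gaussian convolutions}

Let $G_t(x)=(2\pi\sigma^2t)^{-d/2}\exp(-|x|^2/2\sigma^2t)$, the kernel denoted $\eta_{\sigma\sqrt t}$ in \cite{SDY}. Put $S_th=G_t\star h$ and $S_0h=h$. We use the standard facts that $S_tS_s=S_{t+s}$, that $S_th\to h$ in $L^q$ as $t\to0$ when $h\in L^q$, and that $\|g\star h\|_{L^q}\leq\|g\|_{L^1}\|h\|_{L^q}$ (Young's inequality). The next lemma is also standard.

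\begin{Lemma}
\label{lem:heat}
The map $(t,h)\mapsto S_th$ is continuous from $(0,1]\times Y$ to $W^{1,q}$. There is a constant $C_0=C_0(d,r,\sigma)$ such that, for $t\in(0,1]$,
\[
[S_th]_t\leq C_0\|h\|_{L^q}\quad(h\in L^q),\qquad
[S_th]_t\leq C_0\,t^{-d/(2r)}\|h\|_Y\quad(h\in Y).
\]
\end{Lemma}

\begin{proof}
We have $[S_th]_t\leq\|G_t\star h\|_{L^q}+\sqrt t\,\|\nabla G_t\star h\|_{L^q}$ and, by scaling,
\[
\|G_t\|_{L^m}+\sqrt t\,\|\nabla G_t\|_{L^m}=c_m\,t^{-d/(2m^*)} .
\]
Young's inequality therefore bounds $[S_th]_t$ by $c_1\|h\|_{L^q}$ and, with the roles of the factors exchanged, by $c_q\,t^{-d/(2r)}\|h\|_{L^1}$. Take $C_0=\max(c_1,c_q)$. Young's inequality also shows that convolution is a bounded bilinear map from $(W^{1,1}\cap W^{1,q})\times Y$ to $W^{1,q}$, and $t\mapsto G_t$ is continuous in $W^{1,1}\cap W^{1,q}$ by dominated convergence.
\end{proof}

\subsection{Main result}

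Let $V$ be a Hilbert space continuously embedded in the space of $C^1$ vector fields on $\mathbb R^d$ that are bounded with their first derivatives. Fix $C_V$ with $\|\cdot\|_{L^\infty}\leq C_V\|\cdot\|_V$. The control spaces are $\mathcal U=L^p([0,1],L^r)$ and $\mathcal V=L^p([0,1],V)$. For a constant $W>0$, the reaction term is
\[
I(\xi)=W\xi^2(\xi-1)^2(\xi-1/2)\,\mathbf 1_{[0,1]}(\xi).
\]
It vanishes at $0$ and has a finite Lipschitz constant $C_I$. Given $u\in\mathcal U$ and $v\in\mathcal V$, the state equation is
\begin{equation}
\label{eq:pde}
\partial_tf=\frac{\sigma^2}2\Delta f+N(t,f),\qquad N(t,h):=I(h)+u(t)|\nabla h|-v(t)^T\nabla h .
\end{equation}

\begin{Definition}
A mild solution of \eqref{eq:pde} with initial state $f_0$ is a function $f\in C^0([0,1],L^q)\cap C^0((0,1],W^{1,q})$ such that $f(t)=\Psi(f)(t)$ for every $t\in[0,1]$, where
\begin{equation}
\label{eq:psi}
\Psi(f)(t)=S_tf_0+\int_0^tS_{t-s}N(s,f(s))\,ds .
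\end{equation}
The integral is a Bochner integral in $L^q$, which may be improper at $s=0$.
\end{Definition}

\begin{Theorem}[{\cite[Theorem 1]{SDY}}]
\label{th:main}
Assume \eqref{eq:exponents}. For every $f_0\in L^{r^*}$, $u\in\mathcal U$ and $v\in\mathcal V$, equation \eqref{eq:pde} has exactly one mild solution $f$ with initial state $f_0$. It satisfies
\[
\|f\|_{P_1}=\max\Big(\sup_{t\in[0,1]}\|f(t)\|_{L^{r^*}},\ \sup_{t\in(0,1]}\sqrt t\,\|f(t)\|_{W^{1,r^*}}\Big)<\infty,
\]
and $f(t)\to f_0$ in $L^{r^*}$ as $t\to0$.
\end{Theorem}

We make two comments on the scope of the statement.

\begin{enumerate}[label=\textbf{\arabic*.},wide]
\item Uniqueness holds among all mild solutions, without assuming $\|f\|_{P_1}<\infty$. The argument for this in \cite{SDY} absorbs $\sup_{s\leq t}\sqrt s\,\|f(s)\|_{W^{1,q}}$ into the left side of an inequality, which presupposes that it is finite. The argument below does not.

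\item The cases $p=\infty$ and $r=\infty$ are included. The proof uses nothing about $I$ except that it is Lipschitz with $I(0)=0$, and nothing about $V$ except its embedding in $L^\infty$.
\end{enumerate}

The path space is the one used in \cite{SDY}, and time-weighted spaces of this type go back to Fujita and Kato \cite{FK} and Weissler \cite{Weissler}. H\"older's inequality in time is already applied to the two control terms in \cite[Lemma 3]{SDY}. There, the difference of the two paths is next replaced by its supremum, which is what restricts the contraction to short times. We keep it under the integral. The idea of restarting at a positive time, in the last step of the proof, is taken from Brezis \cite{Brezis} and Brezis and Cazenave \cite{BC}.

\section{Existence and Uniqueness of Mild Solutions}
\label{sec:proof}

The proof has three steps.
\begin{enumerate}
\item Estimate the integrand of \eqref{eq:psi} on an arbitrary set of times.
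\item Deduce that $\Psi$ is a contraction of $P_T$, for any $T\leq1$.
\item Deduce that every mild solution lies in $P_1$.
\end{enumerate}

We may assume that $p<\infty$. Indeed, if $p=\infty$, then \eqref{eq:exponents} still holds for a large finite exponent, and lowering $p$ enlarges $\mathcal U$ and $\mathcal V$. We fix any $T\in(0,1]$ and set
\[
a(s)=C_I+\|u(s)\|_{L^r}+C_V\|v(s)\|_V,\qquad\text{so that } a\in L^p(0,1).
\]

\subsubsection*{The basic inequality}

\begin{Lemma}
\label{lem:key}
There is a constant $K=K(d,p,r,\sigma)$ such that, for all $f,g\in P_T$, $t\in(0,T]$ and measurable $A\subset(0,t)$,
\begin{equation}
\label{eq:key}
\int_A\big[S_{t-s}\big(N(s,f(s))-N(s,g(s))\big)\big]_t\,ds
\leq K\Big(\int_Aa(s)^p\,[f(s)-g(s)]_s^p\,ds\Big)^{1/p}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $y(s)=N(s,f(s))-N(s,g(s))$. We place the term containing $u$ in $L^1$, using H\"older's inequality and $\big||\nabla f|-|\nabla g|\big|\leq|\nabla(f-g)|$, and the other two terms in $L^q$. This gives
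\[
\|y(s)\|_Y\leq a(s)\,\|f(s)-g(s)\|_{W^{1,q}} .
\]
For the same reasons, $N(s,h)\in Y$ is a continuous function of $(u(s),v(s),h)\in L^r\times V\times W^{1,q}$. By Lemma~\ref{lem:heat}, $s\mapsto S_{t-s}y(s)$ is thus measurable in $W^{1,q}$.

Put $\beta=\frac12+\frac d{2r}$ and $k(t,s)=C_0\sqrt{t/s}\,(t-s)^{-\beta}$. By \eqref{eq:compare}, Lemma~\ref{lem:heat}, and \eqref{eq:compare} again,
\[
[S_{t-s}y(s)]_t\leq\sqrt{\frac t{t-s}}\;[S_{t-s}y(s)]_{t-s}
\leq\frac{C_0\sqrt t}{(t-s)^\beta}\,\|y(s)\|_Y
\leq k(t,s)\,a(s)\,[f(s)-g(s)]_s .
\]
Condition \eqref{eq:exponents} says that $\beta p^*<1$, and then also $p^*/2<1$. Hence $K:=\|k(1,\cdot)\|_{L^{p^*}(0,1)}$ is finite, and the substitution $s=t\theta$ gives $\|k(t,\cdot)\|_{L^{p^*}(0,t)}=t^{1/p^*-\beta}K\leq K$. H\"older's inequality on $A$ now yields \eqref{eq:key}.
\end{proof}

\subsubsection*{Contraction on the whole interval}

We first check that $\Psi$ maps $P_T$ into itself. The path $t\mapsto S_tf_0$ is in $P_T$, with norm at most $C_0\|f_0\|_{L^q}$, by Lemma~\ref{lem:heat} and the facts preceding it. Given $f\in P_T$, let $j_t(s)=S_{t-s}N(s,f(s))$ for $s<t$ and $j_t(s)=0$ for $s\geq t$. Since $N(s,0)=0$, inequality \eqref{eq:key} with $g=0$ gives
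\begin{equation}
\label{eq:ui}
\int_A[j_t(s)]_t\,ds\leq K\,\|f\|_{P_T}\,\|a\|_{L^p(A)}\qquad\text{for all measurable }A\subset(0,T).
\end{equation}
Taking $A=(0,t)$, we see that $J(t)=\int_0^Tj_t(s)\,ds$ exists in $W^{1,q}$, that $[J(t)]_t$ is bounded, and that $J(t)\to0$ in $L^q$ as $t\to0$. If $t_n\to t>0$, then $j_{t_n}(s)\to j_t(s)$ in $W^{1,q}$ for almost every $s$, by Lemma~\ref{lem:heat}. The functions $\|j_{t_n}-j_t\|_{W^{1,q}}$ are uniformly integrable by \eqref{eq:ui}, because $\inf_nt_n>0$. Vitali's convergence theorem gives $J(t_n)\to J(t)$ in $W^{1,q}$. Thus $\Psi(f)\in P_T$.

Now define
\[
w(t)=\exp\Big(\frac{(2K)^p}p\int_0^ta(s)^p\,ds\Big),\qquad
\|f\|_w=\sup_{0<t\leq T}\frac{[f(t)]_t}{w(t)} .
\]
Since $1\leq w\leq w(T)$ on $[0,T]$, this is an equivalent norm on $P_T$. The function $w^p$ is absolutely continuous with derivative $(2K)^pa^pw^p$. So \eqref{eq:key} with $A=(0,t)$ gives
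\[
[\Psi(f)(t)-\Psi(g)(t)]_t^p\leq\|f-g\|_w^p\int_0^tK^pa(s)^pw(s)^p\,ds
=\frac{w(t)^p-1}{2^p}\,\|f-g\|_w^p ,
\]
and therefore
\begin{equation}
\label{eq:contraction}
\|\Psi(f)-\Psi(g)\|_w\leq\tfrac12\,\|f-g\|_w .
\end{equation}
By Banach's theorem, $\Psi$ has exactly one fixed point $f$ in $P_T$. From $\|f\|_w\leq\|\Psi(0)\|_w+\frac12\|f\|_w$ we get
\begin{equation}
\label{eq:bound}
\|f\|_{P_T}\leq2C_0\,w(T)\,\|f_0\|_{L^q} .
\end{equation}
For $T=1$, this fixed point is a mild solution with all the properties listed in Theorem~\ref{th:main}.

\subsubsection*{Every mild solution lies in the path space}

Let $g$ be any mild solution and let $0<\varepsilon<1$. Apply $S_t$ to the equation at time $\varepsilon$, and subtract the result from the equation at time $\varepsilon+t$:
\[
g(\varepsilon+t)=S_tg(\varepsilon)+\int_0^tS_{t-s}N(\varepsilon+s,g(\varepsilon+s))\,ds,\qquad0\leq t\leq1-\varepsilon .
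\]
The path $g(\varepsilon+\cdot)$ is continuous in $W^{1,q}$ on the compact interval $[0,1-\varepsilon]$, so it lies in $P_{1-\varepsilon}$. It is thus the fixed point for the initial state $g(\varepsilon)$ and the shifted controls, whose weight is at most $w(1)$. By \eqref{eq:bound},
\[
[g(t)]_{t-\varepsilon}\leq2C_0\,w(1)\,\|g(\varepsilon)\|_{L^q},\qquad\varepsilon<t\leq1 .
\]
Letting $\varepsilon\to0$ with $t$ fixed gives $[g(t)]_t\leq2C_0\,w(1)\|f_0\|_{L^q}$. Hence $g\in P_1$, and $g=f$. This proves Theorem~\ref{th:main}.\qed

\section{Dependence on the controls}
\label{sec:controls}

\begin{Corollary}
Assume \eqref{eq:exponents}. The map sending $(f_0,u,v)$ to the mild solution $f\in P_1$ is Lipschitz on bounded subsets of $L^{r^*}\times\mathcal U\times\mathcal V$.
\end{Corollary}

\begin{proof}
Lowering $p$ does not increase the norms of the controls, so we may again take $p<\infty$. Let $\tilde f$ and $\tilde\Psi$ correspond to a second triple $(\tilde f_0,\tilde u,\tilde v)$. By \eqref{eq:contraction},
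\[
\|f-\tilde f\|_w\leq\tfrac12\|f-\tilde f\|_w+\|\Psi(\tilde f)-\tilde\Psi(\tilde f)\|_w .
\]
The last difference is \eqref{eq:psi} evaluated at $\tilde f$, for the triple $(f_0-\tilde f_0,u-\tilde u,v-\tilde v)$ and with $I$ replaced by $0$. Lemma~\ref{lem:heat} and \eqref{eq:ui}, with $C_I=0$, then give
\[
\|f-\tilde f\|_{P_1}\leq2w(1)\Big(C_0\|f_0-\tilde f_0\|_{L^q}
+K\|\tilde f\|_{P_1}\big(\|u-\tilde u\|_{\mathcal U}+C_V\|v-\tilde v\|_{\mathcal V}\big)\Big).
\]
On bounded sets of triples, $w(1)$ is bounded by its definition and $\|\tilde f\|_{P_1}$ is bounded by \eqref{eq:bound}.
\end{proof}

\section{Summary}

Throughout the range $2/p+d/r<1$, the main theorem of \cite{SDY} follows from inequality \eqref{eq:key}. On small sets of times, the inequality gives continuity of the paths. On the intervals $(0,t)$, it gives a global contraction and the explicit bound \eqref{eq:bound}, from which uniqueness among all mild solutions and locally Lipschitz dependence on the controls follow. We have not addressed the other questions raised in \cite{SDY}, which concern strong solutions, the maximum bound principle and the existence of optimal controls.

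\end{document}
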